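# The Price of Not Knowing a Runtime Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Graham, Leyton-Brown and Roughgarden argue that an algorithm should be scored by the expected utility of its runtime. The user of a randomized algorithm also decides when to restart it, usually without knowing its runtime distribution. We ask by what factor this ignorance must reduce the score. For every captime distribution with finite mean, we show that the answer lies between $\Gamma$ and $\Gamma+\ln\ln(\Gamma+1)+9$, where $\Gamma$ is an explicit quantity built from weighted averages of divisor counts. The doubly logarithmic term is necessary, including its coefficient. For known, uniform and exponential captimes we find the exact answer and an optimal schedule. For the Pareto utility $t^{-\alpha}$ with $\alpha>1$, the answer is exactly $\zeta(\alpha)$, and it is optimal never to restart. Finally, we characterize all utility functions for which the factor is finite.

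## 1 Introduction

Suppose we must solve a problem instance with a randomized solver that is always correct when it halts, and that we know how much an answer is worth at each future time. We can let the solver run, restart it with a fresh seed, or alternate between several runs. The best plan depends on the solver's runtime distribution on this instance, which we do not know. How much must we lose by not knowing it?

**Example 1.1 (Motivation).** We have 1000 steps and care only about finishing in time. Solver $A$ always takes 200 steps. Solver $B$ halts after one step with probability $0.001$ and otherwise never halts. If we knew which solver we held, we could succeed with probability $1$ for $A$ and about $0.63$ for $B$. Never restarting is ideal for $A$ but scores $0.001$ on $B$. The classical universal cutoff sequence $1,1,2,1,1,2,4,\dots$ scores $0$ on $A$, because it does not try a long enough run in time.

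We will see that in this example one schedule comes within a factor of $7.069$ of the best success probability for every runtime distribution, and that no schedule guarantees a smaller factor. The number $7.069$ is the average number of divisors of an integer between 1 and 1000.

Our preferences are those of Graham et al. (2023a). They derive from axioms that algorithms should be ranked by the expectation of a bounded, decreasing utility function. The shape of this function reflects the distribution of the *captime*, after which an answer is useless. Later work selects good algorithm configurations under such utilities (Graham et al., 2023b; 2025). In that work the candidates are given and can be sampled. Here the user builds a new runtime distribution out of an unknown one, and the first completed run ends the task.

The theory of universal restarts has mostly measured losses in time. Luby et al. (1993) show that the sequence above has expected runtime $O(\ell\log\ell)$, where $\ell$ is the optimum for a known distribution, and that the logarithm is unavoidable. Alt et al. (1996) bound tail probabilities. Zamir (2023) and Scaman (2023) bound a schedule's expected runtime by certainty equivalents of the original runtime, and Scaman finds a threshold at the function $t^{-1}$, which is also a boundary case for us. Ashur and Har-Peled (2025) give further schedules with the $O(\ell\log\ell)$ guarantee. As Example 1.1 shows, a modest loss in time can be a total loss in utility. Restarts before a deadline have been studied for known distributions (van Moorsel and Wolter, 2006; Lorenz, 2016). We know of no earlier determination of the best ratio of expected utilities when the distribution is unknown.

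We borrow several tools. Our hard instances are the two-point distributions of Luby et al. Our benchmark is the "wide search" of Ashur and Har-Peled, given as many processors as it needs. Trying a cutoff of at least $t$ with frequency about $1/t$ is an idea found in both papers. We also use earliest-deadline-first scheduling (Horn, 1974).

Section 2 defines the price of ignorance and determines it, up to a sharp additive term, whenever the mean captime is finite. Section 3 gives exact values and optimal schedules for four standard utility functions. Section 4 decides, for every utility function, whether the price is finite. Proofs appear in Appendix A.

## 2 Preferences Over Schedules

Time is measured in steps, one step being the shortest possible run. A *utility function* is a nonincreasing $u:\{1,2,\dots\}\to[0,1]$ with $u(1)>0$ and $u(t)\to u(\infty)=0$. Every such function can be written as $u(t)=\Pr(\kappa>t)$ for a random captime $\kappa$. The mean of $\kappa$ is finite exactly when $\sum_t u(t)<\infty$.

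An algorithm is a distribution $A$ on $\{1,2,\dots,\infty\}$, and its runs have independent runtimes $T_1,T_2,\dots\sim A$. A *deterministic schedule* says which run to advance at each time $s=1,2,\dots$. It finishes when some run halts. Nothing else is observed, so adaptivity would add nothing. A *schedule* is a distribution over deterministic schedules, and a *restart schedule* never returns to a run it has left. We write $V(S,A)$ for the expected utility of the finishing time of $S$ on $A$, and set $\mathrm{OPT}(A)=\sup_S V(S,A)$.

**Definition 2.1.** The *ratio* of $S$ is the supremum of $\mathrm{OPT}(A)/V(S,A)$ over all $A$ with $\mathrm{OPT}(A)>0$. The *price of ignorance* $\rho(u)$ is the infimum of the ratios of all schedules.

The ratio compares gains over never finishing, so rescaling $u$ does not change it. Because it bounds the loss on each instance, it also bounds the loss on any distribution of instances.

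Our upper bounds hold against a stronger benchmark. If run $k$ had its own processor of speed $1/k$, the score would be
$$V^*(A)=\mathbb E\,u\Big(\min_{k\ge1}kT_k\Big).$$
One processor cannot bring $k$ runs to their $t$-th step before time $kt$. Hence no schedule finishes by time $s$ with probability greater than $\Pr(\min_k kT_k\le s)$. So $V^*(A)$ bounds the score even of a user who is told both $A$ and the realized captime.

**Definition 2.2.** Suppose $\sum_s u(s)<\infty$. Let $U(a)=\sum_{s\ge a}u(s)$ and $R(t)=\sum_{k\ge1}u(kt)$, and let $d_a(s)$ count the divisors of $s$ that are at least $a$. Define
$$\Gamma(u)=\sup_{a:\,u(a)>0}\frac{\sum_{t\ge a}R(t)}{U(a)}=\sup_{a:\,u(a)>0}\frac{\sum_{s\ge a}d_a(s)\,u(s)}{\sum_{s\ge a}u(s)}\in[1,\infty].$$

Divisors appear for a simple reason. If an algorithm can halt only at its $t$-th step, an informed user gets a chance at every multiple of $t$. Time $s$ is thus useful to one informed user for each divisor of $s$, whereas we can test only one value of $t$ at that time.

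**Theorem 2.3.** *If $\sum_s u(s)<\infty$ and $\Gamma=\Gamma(u)$, then*
$$\Gamma\;\le\;\rho(u)\;\le\;\Gamma+\ln\ln(\Gamma+1)+9 .$$
*The upper bound is achieved by a restart schedule and holds even against $V^*$.*

The lower bound is the counting argument above. The upper bound must show that a single processor can use almost all the capacity this count allows. The difficulty is that a run must pass through its early steps before reaching a late one, and these steps may occupy far more valuable time. This obstacle causes a real loss.

**Theorem 2.4.** *There is a sequence of utility functions, each a mixture of two exponentials, with $\Gamma\to\infty$ and $\rho(u)\ge\Gamma+(1-o(1))\ln\ln\Gamma$.*

## 3 Instantiating the Price for Standard Captimes

Let $d(s)$ be the number of divisors of $s$, and write
$$\bar d(u)=\frac{\sum_s d(s)\,u(s)}{\sum_s u(s)}$$
for the term $a=1$ in Definition 2.2. For four utility functions proposed by Graham et al. (2023a), this is the exact price.

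**Theorem 3.1.** *We have $\rho(u)=\bar d(u)$ if $u(t)$ is $\mathbb 1[t\le N]$, or $(1-t/\kappa_0)_+$ with $\kappa_0>1$, or $e^{-t/\kappa_0}$, or $t^{-\alpha}$ with $\alpha>1$. In each case a restart schedule attains this ratio, even against $V^*$.*

### 3.1 The Case of a Known Captime

**Example 3.2 (Known captime, step-function utility).** With $N$ steps available, the price is $\bar d=\frac1N\sum_{s\le N}d(s)$. An optimal schedule picks each integer $1\le k\le N/2$ with probability $1/(k\bar d)$. It makes $k$ runs of length $\lfloor N/k\rfloor$ and spends any leftover time on one-step runs. With the remaining probability it restarts after every step.

### 3.2 The Case of Maximum-Entropy Captimes

**Example 3.3 (Uniform or exponential captime).** It is optimal to draw one cutoff at random and use it for every run. For the exponential utility, put $q=e^{-1/\kappa_0}$. Cutoff $c$ is drawn with probability $q^c(1-q)/\big((1-q^{c+1})\bar d\big)$, and cutoff $\infty$ with probability $1/\bar d$.

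**Example 3.4 (Pareto captime).** Since $\sum_s d(s)s^{-\alpha}=\zeta(\alpha)^2$, the price for $u(t)=t^{-\alpha}$ is $\zeta(\alpha)$. It is attained by never restarting. Restarts can raise an informed user's score by a factor approaching $\zeta(\alpha)$, yet they cannot improve an uninformed user's guarantee at all.

Table 1 collects these values. The asymptotics follow by partial summation from Dirichlet's estimate $\sum_{s\le N}d(s)=N\ln N+(2\gamma-1)N+O(\sqrt N)$, where $\gamma$ is Euler's constant.

| Captime | $u(t)$ | Price $\rho(u)=\bar d(u)$ | Optimal schedule |
|---|---|---|---|
| Known | $\mathbb 1[t\le N]$ | $\ln N+2\gamma-1+o(1)$ | random number of equal runs |
| Uniform | $(1-t/\kappa_0)_+$ | $\ln\kappa_0+2\gamma-\frac32+o(1)$ | one random cutoff |
| Exponential | $e^{-t/\kappa_0}$ | $\ln\kappa_0+\gamma+o(1)$ | one random cutoff |
| Pareto, $\alpha>1$ | $t^{-\alpha}$ | $\zeta(\alpha)$ | never restart |

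*Table 1: Exact prices, with their asymptotics as $N,\kappa_0\to\infty$.*

**Example 3.5 (Log-normal or log-Laplace captime).** Here $\ln u(t)$ is concave in $\ln t$, so $u(kt)/u(t)$ is nonincreasing in $t$. When the mean is finite, the same then holds for $R(t)/u(t)$. The supremum defining $\Gamma$ is therefore attained at $a=1$, and Theorem 2.3 applies with $\Gamma=\bar d(u)$.

The results extend to a choice among $m$ algorithms, all with unknown distributions, whose runs may be interleaved freely.

**Corollary 3.6.** *With $m$ algorithms, the bounds in Theorem 2.3 and the values in Theorem 3.1 are multiplied by $m$. The upper bounds are achieved by choosing one algorithm uniformly at random and ignoring the others.*

## 4 The Effect of Heavy Tails

Some natural utility functions, such as $u(t)=1/t$, have infinite mean captime and are not covered by Theorem 2.3. One might expect the price to be infinite for all of them. However, a sufficiently patient user hardly notices a logarithmic slowdown.

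Let *Luby's schedule* be the restart schedule from Example 1.1. Its cutoffs are the limit of the lists $L_0=(1)$ and $L_j=(L_{j-1},L_{j-1},2^j)$.

**Theorem 4.1.** *Suppose $u(2)>0$.*

1. *If $\sum_s u(s)<\infty$, the following are equivalent: $\rho(u)<\infty$; never restarting has finite ratio; $\sup_{t:\,u(t)>0}U(t)/(t\,u(t))<\infty$. Luby's schedule has infinite ratio.*
2. *If $\sum_s u(s)=\infty$, the following are equivalent: $\rho(u)<\infty$; Luby's schedule has finite ratio; $\liminf_{s\to\infty}u(\lceil s\ln s\rceil)/u(s)>0$. Never restarting has infinite ratio.*

So whenever any schedule has a finite ratio, exactly one of these two familiar schedules does. It can still be far from optimal: with a known captime, never restarting has ratio $N$, while the price is about $\ln N$.

The price is also not monotone in the heaviness of the tail. It is $\pi^2/6$ for $u(t)=t^{-2}$, infinite for $t^{-\alpha}$ with $0<\alpha\le1$, and finite again for $1/(1+\ln t)$.

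## 5 Conclusion

A utility function over runtimes determines how much it is worth to know a runtime distribution. We have computed this value up to a sharp additive term for all captimes of finite mean, found it exactly for four standard families, and decided in general when it is finite.

Our lower bounds use algorithms that rarely succeed, so better guarantees may be possible if the optimal score is promised to be large. We also do not know whether $\rho(u)=\bar d(u)$ for the utilities of Example 3.5, or how to compute the price when it is finite and the mean captime is infinite.

## A Proofs of Theorems

A step has *age* $t$ if it is the $t$-th step of its run. Let $\tau(k,t)$ be the time at which a schedule plans its $k$-th step of age $t$, or $\infty$ if there is none. Always $\tau(k,t)\ge kt$. Put
$$x_t=\mathbb E\sum_k u(\tau(k,t)).$$
Each time holds exactly one step, and a step of age at least $a$ occurs at time at least $a$. So for summable $u$,
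$$\sum_{t\ge a}x_t\le U(a),\quad\text{with equality for }a=1.\tag{1}$$
Let $A_{t,p}$ have runtime $t$ with probability $p$ and runtime $\infty$ otherwise. The proofs rest on two lemmas.

**Lemma A.1.** *If $u$ is summable and $S$ has ratio $r<\infty$, then $rx_t\ge R(t)$ for all $t$.*

*Proof.* We have $V(S,A_{t,p})\le px_t$, while the fixed cutoff $t$ scores $p\sum_k(1-p)^{k-1}u(kt)$. Divide by $p$ and let $p\to0$. ∎

**Lemma A.2.** *Suppose that $S$ satisfies*
$$r\,\mathbb E\sum_{k\le n}u(\tau(k,t))\ge\sum_{k\le n}u(kt)\quad\text{for all }n,t.\tag{2}$$
*Then $rV(S,A)\ge V^*(A)\ge\mathrm{OPT}(A)$ for every $A$.*

*Proof.* Choose $h_t\in[0,\infty]$ with $\Pr(T_1>c)=\exp(-\sum_{t\le c}h_t)$ for all $c$, and use the convention $0\cdot\infty=0$. A deterministic schedule is unfinished after time $s$ with probability $\exp(-\sum_{k,t}h_t\mathbb 1[\tau(k,t)\le s])$. Therefore
$$V(S,A)=\mathbb E\int_0^\infty\big(1-e^{-H(y)}\big)\,dy,\qquad H(y)=\sum_{k,t}h_t\,\mathbb 1[u(\tau(k,t))>y].$$
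The same formula gives $V^*(A)$ if we replace $\tau(k,t)$ by $kt$. Call the resulting function $H^*$. Since $H\le H^*$ for every schedule, $\mathrm{OPT}(A)\le V^*(A)$.

Because $1-e^{-x}=\int_0^\infty\min(x,\theta)e^{-\theta}d\theta$, it suffices to prove
$$r\,\mathbb E\int_0^\infty\min(H,\theta)\,dy\ge\int_0^\infty\min(H^*,\theta)\,dy$$
for each $\theta>0$. Let $\ell=\inf\{y>0:H(y)\le\theta\}$, a random variable in $[0,1]$. As $H$ is nonincreasing,
$$\int_0^\infty\min(H,\theta)\,dy=\theta\ell+\sum_{k,t}h_t\big(u(\tau(k,t))-\ell\big)_+ .$$
Set $\ell^*=r\,\mathbb E\ell$. For each $t$, condition (2) gives
$$r\,\mathbb E\sum_k\big(u(\tau(k,t))-\ell\big)_+\ge\sup_{n\ge0}\sum_{k\le n}\big(u(kt)-\ell^*\big)=\sum_k\big(u(kt)-\ell^*\big)_+ .$$
Hence
$$r\,\mathbb E\int_0^\infty\min(H,\theta)\,dy\ge\theta\ell^*+\int_{\ell^*}^\infty H^*\,dy\ge\int_0^\infty\min(H^*,\theta)\,dy.\qquad∎$$

We also record some consequences of monotonicity. Comparing $u(kt)$ with the averages of $u$ over neighbouring blocks of length $t$ gives
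$$R(t)\ge\frac{U(t)}t,\qquad\sum_{k\le n}u(kt)\le u(t)+\frac1t\sum_{s=t}^{nt}u(s).\tag{3}$$
Sum the first inequality over $t\ge a$ and use $\sum_{t=a}^s1/t\ge\ln(s/a)$. For every integer $a\ge1$ this yields
$$\sum_{s\ge a}u(s)\ln(s/a)\le\Gamma\sum_{s\ge a}u(s).\tag{4}$$
For real $a\ge2$, (4) holds with $\Gamma+\frac12$ in place of $\Gamma$, because $\ln(\lceil a\rceil/a)\le\frac12$.

### Theorem 2.3

*If $u$ is summable, then $\Gamma\le\rho(u)\le\Gamma+\ln\ln(\Gamma+1)+9$.*

*Proof.* The lower bound follows from Lemma A.1 and (1). For the upper bound, assume $\Gamma<\infty$.

**Step 1: From flows to schedules.** A *flow of load $r$* is a function $\varphi(s,t)\ge0$ on $1\le t\le s$ such that
$$\varphi(s+1,t+1)\le\varphi(s,t)\quad\text{and}\quad\sum_{t\le s}\varphi(s,t)\le r .$$
Given such a flow, put $P(s,t)=\varphi(s,t)/r$ for $t\ge2$ and $P(s,1)=1-\sum_{t\ge2}P(s,t)$. Then $P\ge\varphi/r$. After a step of age $t$ at time $s$, continue the run with probability $P(s+1,t+1)/P(s,t)\le1$, and otherwise restart. By induction, the step at time $s$ has age $t$ with probability $P(s,t)$.

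At most $n$ steps of age $t$ occur by time $nt$. So by (3), this schedule satisfies (2) provided that
$$\sum_{s=t}^bu(s)\varphi(s,t)\ge u(t)+\frac1t\sum_{s=t}^bu(s)\quad\text{for all }t\le b.\tag{5}$$
By Lemma A.2, it remains to find a flow of small load satisfying (5). The obvious choice $\mathbb 1[s=t]+1/t$ has load about $\ln s$ at time $s$. We will split it into pieces and move pieces to earlier times.

**Step 2: Splitting by cutoff.** For integers $c,t\ge1$ let
$$g_c(t)=\frac{2(c+1-t)_+}{c(c+1)},\qquad\pi_c=\frac1{c+2}.$$
Each $g_c$ is a probability distribution on $\{1,\dots,c\}$, and
$$g_c(t+1)\le e^{-1/c}g_c(t),\qquad\sum_{t\le s}g_c(t)\le\min\Big(1,\frac{2s}{c+1}\Big),\qquad\sum_c\pi_cg_c(t)=\frac1t.\tag{6}$$
The last sum is evaluated as $\sum_{j\ge t}\sum_{c\ge j}\frac2{c(c+1)(c+2)}=\sum_{j\ge t}\frac1{j(j+1)}$.

**Step 3: Splitting time into overlapping slots.** Let $\beta=2\log_2(\Gamma+1)\ge2$ and $\eta=\beta/(2^\beta-1)$. Let $Y$ have density proportional to $y^{\beta-1}$ on $[\beta,2\beta]$. Then $s/Y$ has density
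$$\chi(z\mid s)=\frac\eta z\Big(\frac s{\beta z}\Big)^\beta\,\mathbb 1[\beta z\le s\le2\beta z].$$
For $m\ge1$, define the weight of slot $m$ and, when it is positive, the slot's distribution over times:
$$\mu_m=\sum_su(s)\Pr(\lfloor s/Y\rfloor=m),\qquad F_m(b)=\frac1{\mu_m}\sum_{s\le b}u(s)\Pr(\lfloor s/Y\rfloor=m).$$

On the band $\beta z\le s\le2\beta z$, the density $\chi$ is a function of $z$ times a function of $s$. If $z<z'$ and $s<s'$, and both $(z,s')$ and $(z',s)$ lie in the band, then so do $(z,s)$ and $(z',s')$. Hence
$$\chi(z\mid s)\chi(z'\mid s')\ge\chi(z\mid s')\chi(z'\mid s).$$
For $j<m$, integrate over $z\in[j,j+1)$ and $z'\in[m,m+1)$, and sum against $u(s)u(s')$ over $s\le b<s'$. This gives
$$F_j(b)\ge F_m(b)\quad\text{whenever }j\le m\text{ and }\mu_j,\mu_m>0.\tag{7}$$

**Step 4: Moving work earlier.** Give slot $j$ capacity $(\Gamma+1)\mu_j$. For each $1\le c\le m$, create a divisible job of size $\pi_c\mu_m$ that may be placed in slots $c,\dots,m$. We claim that for all $1\le a\le b$,
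$$\sum_{m=a}^b\mu_m\sum_{c=a}^m\pi_c\le(\Gamma+1)\sum_{m=a}^b\mu_m.\tag{8}$$
The inner sum increases with $m$, so it suffices to treat $b=\infty$. The inner sum is at most $\frac13+\ln(m/a)$. Applying (4) at the real point $aY\ge2$ gives
$$\sum_{m\ge a}\mu_m\ln\frac ma\le\mathbb E\sum_{s\ge aY}u(s)\ln\frac s{aY}\le\Big(\Gamma+\frac12\Big)\sum_{m\ge a}\mu_m ,$$
which proves (8).

Fill the slots in increasing order, always preferring an available job with the earliest last slot. Suppose a job is unfinished after its last slot $b$. Let $a$ be least such that slots $a,\dots,b$ are entirely filled by jobs due by $b$. By minimality of $a$, these jobs and the unfinished one all have $c\ge a$. This contradicts (8), so all jobs fit.

Let $\xi_{c,j}\mu_j$ be the amount that jobs with first slot $c$ place in slot $j$, with $\xi_{c,j}=0$ if $\mu_j=0$. Then $\sum_c\xi_{c,j}\le\Gamma+1$, and $\xi_{c,j}=0$ for $j<c$. By (7),
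$$\sum_j\xi_{c,j}\mu_jF_j(b)\ge\pi_c\sum_{m\ge c}\mu_mF_m(b)=\pi_c\sum_{s\le b}u(s)\Pr(s/Y\ge c).\tag{9}$$

**Step 5: The flow.** Runs must be started before their slot opens. So for $c\le z$ we extend $\chi$ backwards in time:
$$\chi_c(z\mid s)=\begin{cases}\chi(z\mid s)&\text{if }s\ge\beta z,\\ (\eta/z)\,e^{-(\beta z-s)/c}&\text{if }s<\beta z.\end{cases}$$
The function $s\mapsto e^{-s/c}\chi_c(z\mid s)$ is nonincreasing. Indeed, it is constant up to $\beta z$, has logarithmic derivative $\beta/s-1/c\le0$ on the band, and vanishes afterwards. Define
$$\varphi(s,t)=\mathbb 1[s=t]+\sum_{c>s/(2\beta)}\pi_cg_c(t)+\sum_{c\ge1}g_c(t)\int_c^\infty\xi_{c,\lfloor z\rfloor}\,\chi_c(z\mid s)\,dz .$$
By (6), none of the three terms increases when $(s,t)$ is replaced by $(s+1,t+1)$.

To verify (5), replace $\chi_c$ by the smaller function $\chi$. If $z\ge c\ge t$, then $\chi(z\mid s)=0$ for $s<t$. So (9) shows that the third term contributes at least
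$$\sum_{s=t}^bu(s)\sum_c\pi_cg_c(t)\Pr(s/Y\ge c)$$
to the left side of (5). The probability is 1 when $c\le s/(2\beta)$, and the second term supplies all other $c$. The first term contributes $u(t)$. Thus (5) follows from the last identity in (6).

**Step 6: The load.** Fix $s$. The first term has load 1. By (6), the second has load at most
$$\sum_{s/(2\beta)<c\le s}\frac1{c+2}+\sum_{c>s}\frac{2s}{(c+1)(c+2)}\le\ln(2\beta)+2.$$
In the third term, the range $z\le s/\beta$ has load at most $\Gamma+1$, since $\chi(\cdot\mid s)$ is a density. For $z>s/\beta$, put $D=\beta z-s$. For every $c$,
$$e^{-D/c}\min(1,2s/c)\le\min(1,s/D)\le\frac{2s}{\beta z}.$$
This range therefore has load at most
$$(\Gamma+1)\int_{s/\beta}^\infty\frac{2\eta s}{\beta z^2}\,dz=2\eta(\Gamma+1)=\frac{4y\log_2y}{y^2-1}\le\frac2{\ln2},$$
where $y=\Gamma+1$ and we used $2y\ln y\le y^2-1$. The total load is at most
$$\Gamma+4+\frac2{\ln2}+\ln\frac4{\ln2}+\ln\ln(\Gamma+1)<\Gamma+\ln\ln(\Gamma+1)+9.\qquad∎$$

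### Theorem 2.4

*There are mixtures of two exponentials with $\Gamma\to\infty$ and $\rho(u)\ge\Gamma+(1-o(1))\ln\ln\Gamma$.*

*Proof.* Let $n\to\infty$, and set $g=\ln\ln n$, $\sigma_1=\lceil e^{n/2-g}\rceil$ and $\sigma_2=e^n\sigma_1$. Put
$$U_i(s)=e^{-(s-1)/\sigma_i},\qquad u_i(s)=U_i(s)-U_i(s+1),\qquad u=u_1+u_2 .$$
Up to scale, $u$ is a mixture of two exponential utilities. Splitting the sum at $t=a+\sigma_i$ shows that, uniformly in $a$,
$$\sum_{t\ge a}U_i(t)/t=U_i(a)\big(\ln_+(\sigma_i/a)+O(1)\big).\tag{10}$$

We first compute $\Gamma$. By (3) and (10), $\Gamma=\sup_aG(a)+O(1)$, where
$$G(a)=(1-q_a)\ln_+\frac{\sigma_1}a+q_a\ln_+\frac{\sigma_2}a,\qquad q_a=\frac{U_2(a)}{U_1(a)+U_2(a)} .$$
Writing $y=a/\sigma_1$, we have $q_a\le1/(1+e^{-y})\le\frac12+\frac y4$. There are three ranges.

- If $1/\sigma_1\le y\le1$, then $G(a)\le\ln(1/y)+n/2+ny/4$. This bound is convex in $y$, and its values at the endpoints are $n-g+o(1)$ and $3n/4$.
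- If $1\le y\le\frac12\ln n$, then $G(a)\le n/(1+n^{-1/2})\le n-g$ for large $n$.
- If $y\ge\frac12\ln n$, then $G(a)\le(n-\ln y)_+\le n-g+\ln2$.

Since $G(1)=n-g+o(1)$, we conclude that $\Gamma=n-g+O(1)$.

For the lower bound on $\rho(u)$, let $j=\lceil\ln g\rceil+1$ and $\omega=e^{1-j}\le1/g$. Give age $t$ the weight
$$w_t=\begin{cases}\omega&\text{if }t\le\sigma_1,\\0&\text{if }\sigma_1<t\le j\sigma_1,\\1&\text{if }t>j\sigma_1.\end{cases}$$
The partial sums of $\sum_t(w_t-\omega)u_1(t)$ are first zero, then decrease, and then increase to $e^{-j}-\omega e^{-1}=0$. So they are all nonpositive.

Consider one run, with steps at times $s_1<s_2<\cdots$. We have $u_1(s_t)=u_1(t)e^{-(s_t-t)/\sigma_1}$, and the last factor is nonincreasing in $t$. Summation by parts gives $\sum_t(w_t-\omega)u_1(s_t)\le0$. Summing over runs, the contribution of $u_1$ to $\sum_tw_tx_t$ is at most $\omega$. The contribution of $u_2$ is at most 1. Hence every schedule has $\sum_tw_tx_t\le1+\omega$.

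On the other hand, $U_i(t)\ge1-t/\sigma_1$, so (3) and (10) give
$$\sum_tw_tR(t)\ge2\omega(\ln\sigma_1-1)+n-\ln j-O(1)\ge(1+\omega)n-\ln j-O(1),$$
where we used $\omega g\le1$. Lemma A.1 now yields
$$\rho(u)\ge n-\ln j-O(1)=\Gamma+g-\ln\ln g-O(1).$$
Finally, $g=\ln\ln\Gamma+o(1)$. ∎

### Theorem 3.1

*For the step, uniform, exponential and Pareto utilities of Table 1, $\rho(u)=\bar d(u)$.*

*Proof.* Theorem 2.3 gives $\rho(u)\ge\Gamma\ge\bar d(u)$. For the converse, we find weights $\lambda_S\ge0$ on deterministic restart schedules such that:

1. $\sum_S\lambda_Sx^S_t=R(t)$ for every $t$;
2. for each $S$ and $t$, the quotient $u(\tau_S(k,t))/u(kt)$ is nonincreasing in $k$ while $u(kt)>0$.

These two properties suffice. Summing the first over $t$ and using (1) gives $\sum_S\lambda_S=\bar d(u)$. The sequence $\sum_S\lambda_Su(\tau_S(k,t))/u(kt)$ is nonincreasing in $k$ and has mean 1 under the weights $u(kt)$. Each initial segment therefore has mean at least 1. This is (2), with $r=\bar d(u)$, for the schedule that draws $S$ with probability $\lambda_S/\bar d(u)$.

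*Step function.* For $1\le k\le N/2$, give weight $1/k$ to the schedule with $k$ runs of length $\lfloor N/k\rfloor$ followed by one-step runs. For $t\ge2$ these schedules contribute $\sum_{k\le N/t}k/k=R(t)$. For $t=1$ they contribute
$$\sum_{k\le N/2}\frac{k+(N\bmod k)}k\le N=R(1).$$
Make up the difference with the schedule that uses only one-step runs. Each quotient in property 2 is a string of ones followed by zeros.

*Pareto.* Give weight $\zeta(\alpha)$ to never restarting. Property 1 is the identity $R(t)=\zeta(\alpha)u(t)$, and the quotients are $1,0,0,\dots$.

In the remaining cases we use fixed cutoffs $c$. For these, $\tau(k,t)=(k-1)c+t$ when $t\le c$, and $\tau(k,t)=\infty$ otherwise.

*Exponential.* With $u(t)=q^t$, we have $R(t)=q^t/(1-q^t)$ and $x^c_t=q^t/(1-q^c)$ for $t\le c$. Take
$$\lambda_\infty=1,\qquad\lambda_c=(1-q^c)\Big(\frac1{1-q^c}-\frac1{1-q^{c+1}}\Big).$$
The sum in property 1 telescopes to $R(t)$. For finite $c\ge t$, the quotient in property 2 is $q^{(k-1)(c-t)}$.

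*Uniform.* We first show that $M(t,c)=x^c_t/R(t)$ is nondecreasing in $t$ for $t\le c<\kappa_0$. Rescale so that $\kappa_0=1$ and treat $t$ as real. Then
$$R(t)=\sum_{k\ge1}(1-kt)_+\quad\text{and}\quad x(t)=\sum_{i\ge0}(1-ic-t)_+$$
are continuous and piecewise linear. Suppose they have $n$ and $J$ positive terms respectively, so that $1\le J\le n$. Away from breakpoints,
$$\frac R{-R'}=\frac2{n+1}-t,\qquad\frac x{-x'}=1-t-\frac{(J-1)c}2 .$$
It therefore suffices to show $(J-1)c/2\le(n-1)/(n+1)$. This is clear if $n=1$. If $n\ge2$, it follows from $(J-1)c<1-t\le n/(n+1)$.

Return to integer times $t<\kappa_0$. Starting from the largest, define $\lambda_t=1-\sum_{t<c<\kappa_0}\lambda_cM(t,c)$. Since $M(t,t)=1$, property 1 holds. The largest cutoff has weight 1, and by downward induction
$$\lambda_t\ge1-\sum_{t<c<\kappa_0}\lambda_cM(t+1,c)=0 .$$
The quotient in property 2 is $(\kappa_0-t-(k-1)c)_+/(\kappa_0-t-(k-1)t)$, which is nonincreasing in $k$ because $c\ge t$. ∎

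### Corollary 3.6

*With $m$ algorithms, the bounds above are multiplied by $m$.*

*Proof.* Let $x_{i,t}$ be the part of $x_t$ coming from steps of algorithm $i$. Consider instances in which all other algorithms never halt. Lemma A.1 shows that a schedule of ratio $r$ has $rx_{i,t}\ge R(t)$. Summing over $i$ and $t\ge a$ and using (1) gives $r\ge m\Gamma$.

Conversely, the $k$-th step of age $t$ on any one algorithm occurs no earlier than time $kt$. A union bound then gives $\mathrm{OPT}\le\sum_iV^*(A_i)$. Applying a schedule that satisfies (2) to a uniformly random algorithm scores at least $\sum_iV^*(A_i)/(mr)$. ∎

### Theorem 4.1

*The price is finite exactly when never restarting (for summable $u$) or Luby's schedule (otherwise) has finite ratio, with the stated conditions on $u$.*

*Proof.* The list $L_j$ takes $(j+1)2^j$ steps. For $0\le i\le j$, it contains $2^{j-i+1}-1$ cutoffs of size at least $2^i$.

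*Part 1.* Suppose $U(t)\le Ctu(t)$ for all $t$. Then $R(t)\le(1+C)u(t)$ by (3), so Lemma A.2 shows that never restarting has ratio at most $1+C$. This in turn implies $\rho(u)<\infty$.

If $\rho(u)<\infty$, then $\Gamma<\infty$. By (4), the times $s>e^{2\Gamma}t$ carry at most half of $U(t)$. Hence $U(t)\le2e^{2\Gamma}tu(t)$, which completes the equivalences.

On a deterministic runtime $t\ge2$, Luby's schedule finishes at time $j2^j+t\ge t(1+\log_2t)$, where $j=\lceil\log_2t\rceil$. Let $t_0=2$, and let $t_{i+1}$ be the finishing time on runtime $t_i$. A finite ratio $r$ would give $u(t_{i+1})\ge u(t_i)/r$. Since $t_{i+1}/t_i\to\infty$, we would have $t_iu(t_i)\to\infty$, contradicting summability.

*Part 2.* Here $u>0$ everywhere. On $A_{1,p}$, never restarting scores $pu(1)$, while cutoff 1 scores $p\sum_k(1-p)^{k-1}u(k)$. The quotient is unbounded as $p\to0$.

Suppose the condition on $u$ holds. Put $j=\lceil\log_2s\rceil$ and $b(s)=(j+1)2^j=O(s\log s)$. For $t\le s$ and $i=\lceil\log_2t\rceil$, we have $s/t<2^{j-i+1}$. So by time $b(s)$, Luby's schedule has made at least $\lfloor s/t\rfloor$ steps of each age $t$. It has therefore finished with probability at least $\Pr(\min_kkT_k\le s)$, and its score is at least $\mathbb E\,u(b(\min_kkT_k))$. Applying the condition twice gives $\inf_su(b(s))/u(s)>0$, so its ratio is finite.

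Finally, suppose some schedule has finite ratio $r$. Let $I(x)=\int_0^xu(\lceil y\rceil)\,dy$, which tends to infinity, and let $B=4er$. We claim that for every integer $n\ge1$ and real $N>0$,
$$I(2^n)\le\tfrac12I(N)\quad\Longrightarrow\quad I(nN)\ge\frac nB\,I(N).\tag{11}$$

To prove this, consider $A_{t,t/N}$ for $t=1,2,4,\dots,2^{n-1}$. With $p=t/N$, we have $(1-p)^{k-1}\ge1/e$ for $k\le1/p$. So cutoff $t$ scores at least
$$\frac1{eN}\sum_{k\le N/t}t\,u(kt)\ge\frac{I(N)-I(t)}{eN}\ge\frac{I(N)}{2eN}.$$
Now draw $t$ uniformly from these $n$ values. A run of length $c$ succeeds with probability at most $\frac1{nN}\sum_{2^i\le c}2^i\le\frac{2c}{nN}$. So any schedule finishes by time $s$ with probability at most $2s/(nN)$. Its average score is then at most
$$\frac{I(nN/2)}{nN/2}\le\frac{2I(nN)}{nN}.$$
Comparing the two scores proves (11).

Take $n_0=\lceil2B\rceil$. By (11), $I(n_0N)\ge2I(N)$ for all large $N$. For large integers $N$, it follows that
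$$I(N)\le I(n_0N)-I(N)\le n_0N\,u(N).$$
For a large integer $s$, let $n=\lfloor\log_2(s/n_0)\rfloor\ge\ln s$. Then $I(2^n)\le I(s/n_0)\le I(s)/2$, so (11) applies again:
$$n_0\,ns\,u(ns)\ge I(ns)\ge\frac nB\,I(s)\ge\frac nB\,s\,u(s).$$
Hence $u(\lceil s\ln s\rceil)\ge u(ns)\ge u(s)/(Bn_0)$ for all large $s$. ∎
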